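\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\USp}{USp}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\tr}{tr}

\title{Unavoidable Symmetry Slippage:\\ Depth-Closure of High-Rank Classical Groups\\ in Shallow Networks of Polynomial Size}
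\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An architecture \emph{slips} when it obeys symmetries that its designer did not ask for. Slippage is usually traced to a design choice and repaired with a cheap extra feature. We prove unconditionally that some slippage is shared by all designs of constant depth and polynomial size. Let the inputs be tensors of bounded order in a large dimension $r$. If such a network is continuous, piecewise smooth and $\SU(r)$-invariant, then it is $\U(r)$-invariant. If it has analytic gates and is $\SO(r)$-invariant, then it is $\Or(r)$-invariant. The weights are unrestricted and the hidden layers need not be equivariant. We call this mechanism \emph{depth-closure}.

We then compute the forced slippage exactly on point clouds in $\R^d$, for large $d$. Let $H\le\Or(d)$ be compact, connected and semisimple, with simple factors of bounded or polynomially large rank, and with boundedly many factors or boundedly many types of irreducible summand. The least group containing $H$ that such an analytic architecture can realize is obtained by replacing each large $\SU$ factor by $\U$ and each large $\SO$ factor by $\Or$. One layer attains this group. Finally, repairing the unitary slippage on vector inputs is equivalent to computing a determinant, up to polynomial changes in size and dimension and constant factors in depth.
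\end{abstract}

\section{Introduction}

Equivariant learning begins with a group $H$ and seeks an architecture $\A$ whose symmetry group $\Sym\A$ is $H$. Most of the literature secures the inclusion $H\le\Sym\A$. Hume, Bamberger and Bronstein \cite{HBB} recently studied failures of the opposite inclusion, which they named \emph{symmetry slippage}. They identified three ways in which design choices cause it, and repaired it by appending lightweight features called \emph{grippage encodings} (GEs). They also proposed a program of computing $\Sym\A$ for broad classes of architectures, with provably exact equivariance as its goal.

This raises a prior question. \emph{Can slippage always be removed by a better design of comparable cost?} Limitations are known for networks assembled from particular equivariant layers \cite{Rav,Maron,Finzi}. They do not answer the question, since a GE is precisely a way to step outside such a family. A negative answer has to apply to every network of the given cost, whatever its wiring and whatever function it computes.

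We give a negative answer for networks of constant depth and polynomial size, and determine how much slippage this budget forces. The results are asymptotic in the rank of the group and use no unproved hypothesis. Our contributions are the following.

\begin{itemize}[leftmargin=1.5em]
\item (Creation) On tensor inputs of bounded order, $\SU(r)$ must slip to $\U(r)$, and $\SL(r,\R)$ to $\GL^+(r,\R)$, in every continuous piecewise smooth network of this cost (Theorem~\ref{thm:unitary}). This covers ReLU networks and transformers. With analytic gates, $\SO(r)$ must slip to $\Or(r)$ (Theorem~\ref{thm:orthogonal}). For smooth networks with bounded derivatives, the unitary statement survives a sufficiently small inverse-polynomial invariance error (Theorem~\ref{thm:stable}).
\item (Computation) Nothing else is forced on point clouds, for compact connected semisimple groups under the two restrictions in the abstract. We compute the least realizable group exactly, including its components, and so decide which of these groups have a shallow analytic architecture without slippage (Theorem~\ref{thm:classification}).
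\item (Corrections) Any network that repairs the unitary slippage yields an arithmetic circuit of about the same depth for a determinant, and for vector inputs the converse holds (Theorem~\ref{thm:complete}). At polynomial size, the depth needed for that repair lies between $(1-o(1))\log_2\log\log r$ and $O(\log r)$.
\end{itemize}

The hardness underlying these results is the rank bound of Limaye, Srinivasan and Tavenas \cite{LST}. Our task is to extract their hard polynomial from a function about which we know only its symmetries. For polynomials and the orthogonal group, this step is closely related to work of Andrews and Forbes \cite{AF}. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Background and Motivation}
\label{sec:background}

\paragraph{Realized Symmetries.}
An architecture $\A$ is a family of functions $f^\theta:X\to\R$ on a finite-dimensional real vector space. Specializing \cite{HBB} to invariance, put
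\[
\Sym\A=\{g\in\GL(X): f^\theta\circ g=f^\theta\text{ for all }\theta\}.
\]
Given a prescribed group $H\le\Sym\A$, the architecture slips if this inclusion is strict.

\paragraph{Networks.}
We use a generous model, so that the lower bounds apply to as many designs as possible.

\begin{definition}
\label{def:network}
A \emph{smooth $(s,\Delta)$-network} on an open set $\Omega\subset X$ is a sequence of at most $s$ gates $v=\sigma_v(\ell_v)$, followed by an output. Each $\ell_v$, and the output, is an affine combination of input coordinates and earlier gates. Each $\sigma_v$ is an arbitrary $C^\infty$ function on an open subset of $\R$ containing $\ell_v(\Omega)$. Every chain of dependencies contains at most $\Delta$ gates. The network is \emph{analytic} if $\Omega=X$ and every $\sigma_v$ is real-analytic.

A continuous $f:X\to\R$ is a \emph{piecewise $(s,\Delta)$-network} if there is a nonzero analytic function $a$ on $X$ with the following property. Every $x$ with $a(x)\ne0$ has a neighborhood carrying finitely many smooth $(s,\Delta)$-networks, such that at each point of the neighborhood $f$ agrees with one of them.
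\end{definition}

We call $s$ the size and $\Delta$ the depth. An architecture has one of these properties if all of its functions do. A product costs two gates, since $4uv=(u+v)^2-(u-v)^2$. Softmax, regularized layer normalization and activations such as GELU are analytic and have constant depth. In a piecewise network, ReLU, max-pooling and sorting cost nothing, and the exceptional set $\{a=0\}$ accommodates features such as norms of input vectors. Transformers, message-passing networks and tensor-product networks with boundedly many layers of polynomial size are therefore covered.

\paragraph{Tensor Inputs.}
Let $\widehat G\le\GL(r,\C)$ be one of $\U(p,q)$, $\Or(p,q)$, $\GL^+(r,\R)$, or the compact symplectic group $\USp(r)$, where $p+q=r$. A real representation $X$ of $\widehat G$ has \emph{order at most $\kappa$} if its complexification $X_\C$ is a direct summand of a finite sum of spaces
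\[
T^{a,b}=(\C^r)^{\otimes a}\otimes(\C^{r*})^{\otimes b},\qquad a+b\le\kappa.
\]
Any number of scalars and vectors has order at most one, and any number of matrices has order at most two. The lower bounds in Section~\ref{sec:creating} do not depend on $\dim X$.

\section{Creating Slippage by Limiting Depth}
\label{sec:creating}

Throughout, $C,\Delta,\kappa$ are positive integers. We consider size $r^C$ and depth $\Delta$, in dimensions satisfying
\begin{equation}
\log_2 r\ \ge\ \bigl(48\,C\Delta(\kappa+1)\bigr)^{2^{\Delta+1}}.
\tag{$\star$}\label{eq:star}
\end{equation}
For fixed $C,\Delta,\kappa$ this holds for all large $r$. For fixed $\Delta$ and $\kappa$ it permits size $r^{c(\log r)^{2^{-\Delta-1}}}$ with some $c>0$. For fixed $C$ and $\kappa$ it permits depth $(1-o(1))\log_2\log\log r$.

\subsection{Continuous Depth-Closure}

\begin{theorem}
\label{thm:unitary}
Let $(G,\widehat G)$ be $(\SU(p,q),\U(p,q))$ or $(\SL(r,\R),\GL^+(r,\R))$. Assume \eqref{eq:star}, and let $X$ be a representation of $\widehat G$ of order at most $\kappa$. Then every $G$-invariant piecewise $(r^C,\Delta)$-network on $X$ is $\widehat G$-invariant.
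\end{theorem}

To see the idea, let the input be a square complex matrix $Z$ on which $\SU(r)$ acts from the left. Near an invertible matrix, an invariant has the form $\varphi(\det Z,Z^*Z)$. Hardness of the determinant does not immediately help. The function $\varphi$ is unknown, and its dependence on the Gram matrix could cancel the hard part of $\det Z$.

In a Taylor series, however, $Z$ and $Z^*$ can be varied independently. The substitutions $(Z,Z^*)=(g,I)$ and $(Z,Z^*)=(I,g)$ are both cheap and give the same Gram matrix, while $\det Z$ equals $\det g$ in the first and $1$ in the second. Subtracting the results isolates the leading term of $\det g-1$, multiplied by the sensitivity of the network to a global phase. For general tensors, we apply $g$ once to the upper indices only and once to the lower indices only. This avoids computing $g^{-1}$, which would itself be expensive.

\subsection{Discrete Depth-Closure}

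\begin{theorem}
\label{thm:orthogonal}
Assume \eqref{eq:star}, and let $X$ be a representation of $\Or(p,q)$ of order at most $\kappa$. Then every analytic $(r^C,\Delta)$-network on $X$ that is invariant under the identity component of $\Or(p,q)$ is invariant under all of $\Or(p,q)$.
\end{theorem}

This goes beyond the Zariski group-closure of \cite{HBB}. The group $\SO(r)$ is Zariski-closed, and a polynomial distinguishes it from $\Or(r)$. The obstacle is the cost of evaluating any analytic function that does so.

\begin{remark}
\label{rem:hyp}
Both regularity hypotheses matter. With merely continuous gates, Kolmogorov's theorem \cite{Kol} represents every continuous function on a cube in depth two and quadratic size. Theorem~\ref{thm:orthogonal} fails for piecewise networks, because Definition~\ref{def:network} does not charge for deciding which piece is active. A counterexample is $\chi(\|Z^\top Z-I\|_F^2)\operatorname{sign}\det Z$, where $\chi$ is a smooth bump function supported near $0$.
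\end{remark}

\begin{remark}
Both theorems extend to equivariant maps $f:X\to Y$ when $Y$ also has order at most $\kappa$. Apply them to the invariant $(x,\eta)\mapsto\langle\eta,f(x)\rangle$ on $X\oplus Y^*$. This adds one to the depth and $2\dim Y$ to the size.
\end{remark}

\subsection{Approximate Invariance}

Invariance learned from data is never exact. For smooth networks, the unitary obstruction persists in a quantitative form.

\begin{theorem}
\label{thm:stable}
There are constants $k$ and $c$, depending only on $C,\Delta,\kappa$, with the following property. Assume \eqref{eq:star}, and let $X$ be an orthogonal representation of $\U(r)$ of order at most $\kappa$. Let $f$ be a smooth $(r^C,\Delta)$-network on $\{\|x\|<2\}$ whose derivatives of order at most $k+1$ have operator norm at most $B$. Suppose that $0<\delta\le1$ and
\[
|f(gx)-f(x)|\le\delta B\qquad\text{for all }g\in\SU(r),\ \|x\|<2.
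\]
Then $|f(gx)-f(x)|\le r^c\,\delta^{1/(k+1)}B$ for all $g\in\U(r)$ and $\|x\|\le1$.
\end{theorem}

\section{Computing the Depth-Closure}
\label{sec:computing}

We now ask whether limited depth forces any other symmetries. First, the bound on tensor order is automatic for representations of polynomial dimension. For $K=\SU(r)$, $\Spin(r)$ or $\USp(r)$, put $\widehat K=\U(r)$, $\Or(r)$ or $\USp(r)$, respectively.

\begin{proposition}
\label{prop:extension}
Fix $C$ and let $r$ be large. Every real representation of $K$ of dimension at most $r^C$ comes from a canonical representation of $\widehat K$, which has order at most $2C^3$ and the same commutant.
\end{proposition}

Fix $\varepsilon>0$, let $d$ be large, and let $H\le\Or(d)$ be compact, connected and semisimple. Write its simply connected cover as a product $\prod_jK_j$ of simple groups. Call $K_j$ \emph{large} if its rank is at least $d^\varepsilon$. A large factor is classical, and Proposition~\ref{prop:extension} applies to its action on $V=\R^d$. For the other factors put $\widehat K_j=K_j$. The actions of the $\widehat K_j$ commute, because commutants are unchanged.

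\begin{definition}
The \emph{depth-closure} $\widehat H\le\Or(d)$ is the image of $\prod_j\widehat K_j$.
\end{definition}

We let $H$ and $\widehat H$ act diagonally on point clouds $X=V^n$.

\begin{theorem}
\label{thm:classification}
Fix $\varepsilon>0$ and positive integers $b,C,\Delta$. There is $n_0=n_0(\varepsilon,b)$ such that the following holds for all large $d$ and every compact connected semisimple $H\le\Or(d)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every $H$-invariant analytic $(d^C,\Delta)$-architecture on $V^n$ has $\Sym\A\ge\widehat H$. For piecewise architectures, $\Sym\A$ contains the identity component of $\widehat H$.
\item Suppose that every factor that is not large has rank at most $b$. Suppose also that $H$ has at most $b$ simple factors, or that $V$ has at most $b$ nonisomorphic irreducible summands. Then for $n\ge n_0$ there is an architecture on $V^n$ with polynomial gates, depth one and size $O(d^{n_0}+n^2d)$ such that
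\[
\Sym\A=\widehat H .
\]
\end{enumerate}
\end{theorem}

Under the hypotheses of (b), with polynomially many points, $H$ therefore has an analytic architecture of constant depth and polynomial size without slippage if and only if $H=\widehat H$. For a simple group this criterion is explicit.

\begin{corollary}
\label{cor:simple}
Let $H$ be the image of $\SU(r)$, $\SO(r)$ or $\USp(r)$ in a nontrivial real representation $V$ of dimension $r^{O(1)}$, and let $n_0\le n\le r^{O(1)}$. For large $r$, an analytic architecture on $V^n$ of constant depth and polynomial size with $\Sym\A=H$ exists
\begin{itemize}[leftmargin=1.5em]
\item always, for $\USp(r)$;
\item exactly when the scalar matrices of $\U(r)$ act trivially on $V$, for $\SU(r)$;
\item exactly when $r$ is odd and $-I\in\Or(r)$ acts trivially on $V$, for $\SO(r)$.
\end{itemize}
\end{corollary}

\section{Correcting Depth-Closure}
\label{sec:correcting}

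\subsection{The Cost of a Grippage Encoding}

On point clouds of $r$ vectors there is an evident repair. The Gram matrix together with $\operatorname{Re}\det[x_1,\dots,x_r]$ has symmetry group exactly $\SU(r)$, or $\SO(r)$ in the real case. The determinant is an entry of a product of $r$ matrices of polynomial size whose entries are linear forms \cite{MV}. Multiplying them in a balanced tree gives this GE depth $O(\log r)$.

In the unitary case, no repair is essentially cheaper than a determinant. Below, arithmetic circuits are over $\C$ and have sums and products of unbounded fan-in. Their size is the number of wires, and their \emph{product-depth} is the largest number of products on a path.

\begin{theorem}
\label{thm:complete}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that a piecewise $(s,\Delta)$-network on a representation of order at most $\kappa$ is $\SU(r)$-invariant and not $\U(r)$-invariant. Then the determinant of order $\Theta(r^{1/3})$ has an arithmetic circuit of size $(sr^\kappa)^{O(1)}$ and product-depth $\Delta+1$.
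\item Suppose that the determinant of order $r$ has an arithmetic circuit of size $s$ and product-depth $\Delta$. Then some piecewise $(O(s),O(\Delta))$-network on $(\C^r)^r$ is $\SU(r)$-invariant and not $\U(r)$-invariant.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:star} is not needed here. Any improved circuit lower bound for the determinant therefore gives an improved bound on the cost of removing this slippage.

\subsection{Case Studies}

The following statements concern constant depth, polynomial size, inputs of bounded order and large $r$.

\paragraph{Case Study 1: Parity in Lorentz-Equivariant Learning.}
Analytic features close $\SO^+(1,r-1)$ to $\SO(1,r-1)$ at any depth \cite{HBB}. By Theorem~\ref{thm:orthogonal}, shallow analytic networks slip further, to $\Or(1,r-1)$. In particular, a shallow analytic network that computes a pseudoscalar from ordinary tensors computes zero.

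\paragraph{Case Study 2: Outer Automorphisms of Lie Algebras.}
The feature $\tr x^3$ is used in \cite{HBB} to separate inner from outer automorphisms of $\mathfrak{sl}(3)$, and it works equally well for $\mathfrak{sl}(r)$. For $\mathfrak{so}(r)$ with $r$ even, no shallow analytic feature does this job. The adjoint representation has order two and the outer automorphisms come from $\Or(r)$, so Theorem~\ref{thm:orthogonal} applies.

\paragraph{Case Study 3: Volume-Preserving Invariance.}
A shallow piecewise network on $(\R^r)^n$ that is $\SL(r,\R)$-invariant is invariant under positive scalings, by Theorem~\ref{thm:unitary}. Since it is continuous at the origin, it is constant. Here the forced slippage removes all expressivity.

\section{Discussion}

Exact equivariance has a cost that no choice of layers can avoid. For the groups in Theorem~\ref{thm:classification}(b), that cost comes entirely from the determinant characters of the large unitary and orthogonal factors. A single layer of polynomial size can remove every other unwanted linear symmetry.

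The thresholds in \eqref{eq:star} are very large, and the results say nothing about a fixed small dimension such as $r=3$. They rule out a shallow design of polynomial size that works in all dimensions. We do not know whether Theorem~\ref{thm:orthogonal} holds for networks with ReLU and a fixed set of standard analytic gates, when every gate is counted. The exact computation also leaves out factors of intermediate rank, and groups having both unboundedly many factors and unboundedly many types of summand.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Unwanted Symmetry.}
Ravanbakhsh, Schneider and P\'oczos \cite{Rav} ask when parameter-sharing realizes exactly a given permutation group. The closest precedent in machine learning is due to Maron et al.\ \cite{Maron}: networks built from $A_n$-equivariant linear layers of tensor order at most $(n-2)/2$ and pointwise activations are $S_n$-invariant. That obstruction concerns the layers, and a single Vandermonde feature removes it. Finzi et al.\ \cite{Finzi} exhibit limitations of particular equivariant nonlinearities. On the constructive side, \cite{Goel,HBB} reduce realized symmetry by adding features, and determinants appear as invariant features in \cite{Villar,DG}. Our lower bounds count the added features as part of the network and make no assumption on how its invariance is achieved.

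\paragraph{Depth Lower Bounds.}
Boolean methods give conditional limitations for shallow transformers, for example under $\mathsf{TC}^0\ne\mathsf{NC}^1$ \cite{Liu}. We use the algebraic method of Limaye, Srinivasan and Tavenas \cite{LST}, which builds on \cite{NW}. Lemma~\ref{lem:rank} is their argument, written for the Taylor coefficients of a network. The rank measure, the hard polynomial and the induction are theirs. Replacing nonpolynomial gates by power series is also a known device, applied to transformers in \cite{Saha}. The encoding \eqref{eq:det} of a matrix product by a determinant goes back to Valiant \cite{Val}.

Andrews and Forbes \cite{AF} prove that every nonzero polynomial in an ideal of large minors is hard for constant-depth circuits. Since reflection-odd invariants of vectors lie in such an ideal, their work yields the qualitative form of Theorem~\ref{thm:orthogonal} for arithmetic circuits on vector inputs. Our proof for analytic gates and tensor inputs borrows their use of a limit to handle unknown powers of the determinant. Theorem~\ref{thm:unitary} needs a different argument. A piecewise network may depend on the phase only near invertible matrices, far from any determinantal variety, and Lemma~\ref{lem:transfer} extracts the hard polynomial from its Taylor series at a single such point.

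\paragraph{Groups Determined by Tensors.}
A compact linear group is classically determined by its invariant tensors \cite{BtD}. Zeier and Zimbor\'as \cite{ZZ} show that tensor squares detect proper subalgebras of compact semisimple Lie algebras. Theorem~\ref{thm:classification}(b) requires a uniform degree bound that also determines the center and the components.

\section{Proofs of Results}
\label{app:proofs}

\subsection{Taylor Coefficients of Shallow Networks}
\label{app:rank}

For $k\ge2$, let $R=\C[t_1,\dots,t_k]/\mm^{k+1}$, where $\mm=(t_1,\dots,t_k)$. Put $t_S=\prod_{i\in S}t_i$ for $S\subset[k]$, and write $z^S$ for the coefficient of $t_S$ in $z$. If $h$ is smooth near $x_0\in X$ and $x\in x_0+\mm R\otimes X_\C$, define $h(x)\in R$ by substitution into the Taylor series of $h$ at $x_0$. This respects sums, products and composition.

A \emph{program} is a sequence of matrices $M_1,\dots,M_k$ whose entries are linear forms in variables $y$. Here $M_i$ has format $e_{i-1}\times e_i$, with $e_0=e_k=1$. Its \emph{value} is $P=M_1\cdots M_k$, and its \emph{size} is $e_0+\dots+e_{k-1}$. If the size is at most $r$, let $N$ be the $r\times r$ matrix with $t_iM_i$ in block position $(i-1,\,i\bmod k)$ and zeros elsewhere. Deleting the first row and column of $N$ leaves a strictly upper triangular matrix. With $D_z=\operatorname{diag}(z,1,\dots,1)$, the Schur complement formula therefore gives
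\begin{equation}
\det(D_z-\tau N)=z-\tau^k\,t_{[k]}P .
\label{eq:det}
\end{equation}

\paragraph{Parameters.}
Assume \eqref{eq:star} and set
\[
\gamma=6C\Delta,\qquad k_0=\kappa+1,\qquad k_j=8\gamma k_{j-1}^2,\qquad k=k_\Delta,\qquad m=\lfloor\tfrac12\log_2r\rfloor .
\]
Thus $k$ depends only on $C,\Delta,\kappa$. Since $8\gamma k=(8\gamma(\kappa+1))^{2^\Delta}\le\sqrt{\log_2 r}$, we have
\begin{equation}
4k^2\le m,\qquad k^k\le2^m,\qquad k2^m\le r,\qquad r^C\le2^{3Cm}.
\label{eq:param}
\end{equation}
Define weights recursively by $w_i=\lfloor m/\sqrt2\rfloor$ if $w_1+\dots+w_{i-1}\le0$, and $w_i=-m$ otherwise. Write $w_S=\sum_{i\in S}w_i$. Then $|w_{[i]}|\le m$ for all $i$.

\paragraph{The Hard Form.}
Let $y_i$ be a vector of variables $y_{i,u}$ indexed by strings $u\in\{0,1\}^{|w_i|}$. A multilinear form in $(y_i)_{i\in S}$ has a \emph{flattening}. This is its coefficient matrix, with rows indexed by the strings in the slots of positive weight and columns by those in the slots of negative weight.

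Given $(u_1,\dots,u_k)$, concatenate the strings of positive weight in order, and separately those of negative weight. Let $P_*$ be the sum of the monomials $y_{1,u_1}\cdots y_{k,u_k}$ for which one concatenation is a prefix of the other. In the flattening of $P_*$, the rows or columns indexed by the shorter strings are nonzero $0/1$ vectors with disjoint supports. Hence this flattening has full rank, and its smallest singular value is at least $1$.

The form $P_*$ is the value of a program of size at most $k2^m\le r$. Its state after $i$ steps is the unmatched suffix of the longer concatenation, a string of length $|w_{[i]}|$. An entry of $M_i$ is the sum of those $y_{i,u}$ for which $u$ leads from the one state to the other. The last matrix is multiplied by the all-ones vector. When $y_i$ is a standard basis vector, $M_i$ is a $0/1$ matrix.

A \emph{probe} at $x_0$ is a family $x=x(y)\in x_0+\mm R\otimes X_\C$ such that each $x^S$ is a multilinear function of $(y_i)_{i\in S}$, and $x^S=0$ for $|S|>\kappa$. For the program above, any $X_\C$-valued polynomial of degree at most $\kappa$ in $N$ with constant term $x_0$ is a probe.

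\begin{lemma}[after \cite{LST}]
\label{lem:rank}
Assume \eqref{eq:star}. Let $x_1,x_2$ be probes, and let $f_1,f_2$ be smooth $(r^C,\Delta)$-networks defined near their base points. Then the flattening of $f_1(x_1)^{[k]}-f_2(x_2)^{[k]}$ does not have full rank.
\end{lemma}

\begin{proof}
For a multilinear form $Q$ in $(y_i)_{i\in S}$, let $\mu(Q)$ be the rank of its flattening divided by $2^{\frac12\sum_{i\in S}|w_i|}$. Then $\mu$ is subadditive, it is multiplicative on forms in disjoint sets of slots, and
\[
\mu(Q)\le2^{-|w_S|/2}\le1 .
\]
A form of full rank in all $k$ slots has $\mu=2^{-|w_{[k]}|/2}\ge2^{-m/2}$.

\emph{Step 1: small sets are unbalanced.} Suppose that $S$ has $a$ positive and $b$ negative slots, with $1\le a+b\le T\le k$. Since $a^2-2b^2$ is a nonzero integer,
\[
\Bigl|\frac a{\sqrt2}-b\Bigr|=\frac{|a^2-2b^2|}{\sqrt2\,(a+\sqrt2\,b)}\ge\frac1{2T}.
\]
Hence $|w_S|\ge m/(2T)-T\ge m/(4T)$ by \eqref{eq:param}. Every form on $S$ therefore has $\mu\le2^{-m/(8T)}$.

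\emph{Step 2: induction on depth.} Put $s=r^C$ and evaluate a network on a probe. Let $\ell$ be an affine combination of inputs and gates of depth at most $j$. We claim that
\[
\mu(\ell^S)\le(sk^k)^j\,2^{-\gamma m}\qquad\text{whenever }|S|\ge k_j .
\]
The inputs contribute nothing, because $|S|>\kappa$. This settles $j=0$. For $j\ge1$, consider a gate $v=\sigma(\ell_v)$ of depth at most $j$. Taylor expansion gives
\[
v^S=\sum_{\pi}\sigma^{(|\pi|)}\bigl(\ell_v(x_0)\bigr)\prod_{S'\in\pi}\ell_v^{S'},
\]
where $\pi$ runs over the at most $k^k$ partitions of $S$. Put $T=k_{j-1}$. If some block of $\pi$ has at least $T$ elements, the product has $\mu\le(sk^k)^{j-1}2^{-\gamma m}$ by induction. Otherwise $\pi$ has at least $k_j/T=8\gamma T$ blocks, and Step 1 gives $\mu\le2^{-\gamma m}$. Summing over the partitions and the at most $s$ gates proves the claim.

By \eqref{eq:param}, each $f_i(x_i)^{[k]}$ has $\mu\le2^{(3C+1)\Delta m-6C\Delta m}\le2^{-2m}$. Their difference has $\mu\le2^{1-2m}<2^{-m/2}$.
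\end{proof}

\subsection{Proofs from Section~\ref{sec:creating}}

For a Lie algebra element $\xi$ acting linearly on $X$, write $(L_\xi f)(x)=df(x)[\xi\cdot x]$. Call $x$ \emph{regular} for a piecewise $(s,\Delta)$-network $f$ if $f$ agrees with a single smooth $(s,\Delta)$-network near $x$.

\begin{lemma}
\label{lem:regular}
If $L_\xi f$ vanishes at every regular point of a piecewise network $f$, then $f(e^{\theta\xi}x)=f(x)$ for all $\theta\in\R$ and $x\in X$.
\end{lemma}

\begin{proof}
Let $a$ be as in Definition~\ref{def:network}, and let $a(x)\neq0$. Take a neighborhood $\Omega$ of $x$ with its finitely many networks $f_i$. The relatively closed sets $\{f=f_i\}$ cover $\Omega$. Their interiors $\Omega_i$ therefore have dense union, so the relative closures $\overline{\Omega}_i$ cover $\Omega$. By continuity, $f=f_i$ and $L_\xi f_i=0$ on $\overline{\Omega}_i$.

Every sequence $\theta_\nu\to0$ has a subsequence along which $e^{\theta_\nu\xi}x$ stays in one $\overline{\Omega}_i$. That set also contains $x$, so the difference quotients along the subsequence tend to $L_\xi f_i(x)=0$. Thus $f$ has derivative zero along the flow wherever $a\ne0$. An orbit through such a point meets $\{a=0\}$ at a discrete set of times, so $f$ is constant on it. These points are dense, and continuity finishes the proof.
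\end{proof}

Now let $(G,\widehat G)$ and $X$ be as in Theorem~\ref{thm:unitary}. Choose $\widehat G$-maps $\iota:X_\C\to\mathcal T$ and $\Pi:\mathcal T\to X_\C$ with $\Pi\iota=\mathrm{id}$, where $\mathcal T$ is a sum of spaces $T^{a,b}$. The Lie algebra of $\widehat G$ spans $\mathfrak{gl}(r,\C)$ over $\C$. Hence the action on $X_\C$ extends to a rational representation of $\GL(r,\C)$ commuting with $\iota$ and $\Pi$. The Lie algebra $\mathfrak g$ of $G$ spans $\mathfrak{sl}(r,\C)$. We extend $L_Af$ linearly to matrices $A$ with entries in $\C$ or in $R$.

For $r\times r$ matrices $\alpha$ and $\beta$, put
\[
\Theta(\alpha,\beta)=\Pi\Bigl(\bigoplus\alpha^{\otimes a}\otimes(\beta^\top)^{\otimes b}\Bigr)\iota\,x_0 .
\]
This is a polynomial of degree at most $\kappa$, and for invertible $g$ it satisfies
\begin{equation}
\Theta(I,I)=x_0,\qquad \Theta(g\alpha,\beta g^{-1})=g\cdot\Theta(\alpha,\beta).
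\label{eq:theta}
\end{equation}

\begin{lemma}
\label{lem:transfer}
Let $f$ be smooth near $x_0$ and put $\lambda=(L_If)(x_0)$. Take any program of size at most $r$, with value $P$ and matrix $N$. Put
\[
x^+=\Theta(I-N,I),\qquad x^-=\Theta(I,I-N),\qquad g_\tau=I-\tau N,\qquad x_\tau=g_\tau\cdot x^- ,
\]
and let $A^\circ_\tau$ be the traceless part of $A_\tau=-Ng_\tau^{-1}$. Then, in $R$,
\begin{equation}
f(x^+)-f(x^-)=-\frac\lambda r\,t_{[k]}P+\int_0^1(L_{A_\tau^\circ}f)(x_\tau)\,d\tau .
\label{eq:transfer}
\end{equation}
The integral depends linearly on the derivatives of order at most $k-1$ at $x_0$ of the functions $L_\xi f$, $\xi\in\mathfrak g$. In particular, it vanishes if $f$ is $G$-invariant.
\end{lemma}

\begin{proof}
All of these quantities are polynomials in $\tau$ over $R$. By \eqref{eq:theta}, the path $x_\tau$ runs from $x^-$ to $x^+$. Its derivative is $A_\tau\cdot x_\tau$, so
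\[
\frac{d}{d\tau}f(x_\tau)=\frac{\tr A_\tau}{r}\,(L_If)(x_\tau)+(L_{A^\circ_\tau}f)(x_\tau).
\]
By \eqref{eq:det}, $\tr A_\tau=\frac d{d\tau}\log\det g_\tau=-k\tau^{k-1}t_{[k]}P$ in $R$. Since $t_{[k]}\mm=0$, the factor $(L_If)(x_\tau)$ may be replaced by its constant term $\lambda$. Integration gives \eqref{eq:transfer}. Finally, $A^\circ_\tau$ is a combination of elements of $\mathfrak g$ with coefficients in $\mm$. Taylor terms of $L_\xi f$ of degree at least $k$ therefore contribute zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
Let $x_0$ be regular, and apply Lemma~\ref{lem:transfer} to the program for $P_*$. Then $x^\pm$ are probes, and
\[
f(x^+)^{[k]}-f(x^-)^{[k]}=-\frac{\lambda}{r}P_* .
\]
Since $P_*$ has full rank, Lemma~\ref{lem:rank} forces $\lambda=0$. Hence $L_\xi f$ vanishes at all regular points, where $\xi=iI$ in the unitary case and $\xi=I$ in the real case. The group $\widehat G$ is generated by $G$ and the matrices $e^{\theta\xi}$, so Lemma~\ref{lem:regular} completes the proof.
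\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orthogonal}]
Let $f$ be the network. The homogeneous Taylor components of $f$ at $0$ are invariant under the identity component of $\Or(p,q)$, which is Zariski-dense in $\SO(p,q)$. They are therefore $\SO(p,q)$-invariant, and by analytic continuation so is $f$. This step is the analytic group-closure of \cite{HBB}.

Take the defining quadratic form to be diagonal, and use it to identify $\C^{r*}$ with $\C^r$. Choose $\iota$ and $\Pi$ as before, now with all $b=0$. Fix $x\in X$ and a reflection $\rho$. For a real $r\times r$ matrix $M$, put
\[
M*x=\operatorname{Re}\,\Pi\Bigl(\bigoplus M^{\otimes a}\Bigr)\iota\,x,\qquad F(M)=f(M*x)-f(\rho M*x).
\]
The map $M\mapsto M*x$ is a real polynomial of degree at most $\kappa$. The function $F$ is analytic, and $F(gM)=\det(g)F(M)$ for $g\in\Or(p,q)$. It suffices to prove $F=0$, since $F(I)=f(x)-f(\rho x)$.

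Suppose that $F\neq0$. A singular matrix $M$ near $D_0$ has image $v^\perp$ for a non-null vector $v$. The reflection in $v$ fixes $M$, so $F(M)=0$. Near $D_0$, the determinant is one member of an analytic coordinate system, and $F$ does not vanish identically there. Thus, near $D_0$,
\[
F=u\cdot{\det}^e
\]
with $e\ge1$ and with $u$ analytic and not identically zero on $\{\det=0\}$. Choose a nearby matrix $M_0$ of rank $r-1$ with $u(M_0)\ne0$. Write $M_0=AD_0A'$ with $\det A\det A'=1$, which can be arranged by rescaling the first column of $A$.

Let $N$ come from the program for $P_*$. For small real $z\ne0$, put $M_z=A(D_z-N)A'$. Both $M_z*x$ and $\rho M_z*x$ are probes. By Lemma~\ref{lem:rank}, $F(M_z)^{[k]}$ does not have full rank. On the other hand, \eqref{eq:det} gives
\[
z^{1-e}F(M_z)^{[k]}=z\,u(M_z)^{[k]}-e\,u(AD_zA')\,P_*\ \longrightarrow\ -e\,u(M_0)P_*\qquad(z\to0).
\]
The limit has full rank, and having full rank is an open condition. This is a contradiction.
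\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $k$ from Appendix~\ref{app:rank}. All implied constants depend only on $C,\Delta,\kappa$. Put $\eta=\delta^{1/(k+1)}$ and fix $x_0$ with $\|x_0\|\le1$.

\emph{Step 1: the derivatives of the invariance error are small.} Let $\xi\in\mathfrak{su}(r)$ have operator norm at most $1$. It acts on $X$ with norm at most $\kappa$. On the open unit ball about $(0,x_0)$, the function $h(\theta,x)=f(e^{\theta\xi}x)-f(x)$ satisfies $|h|\le\delta B$ and $\|D^{k+1}h\|=O(B)$. Restrict $h$ to a segment of length $\eta$ centered at $(0,x_0)$. Its Taylor polynomial of degree $k$ is $O(\delta B)$ on this segment. Its $j$th coefficient is therefore $O(\delta B\eta^{-j})=O(\eta B)$ for $j\le k$. By polarization, $\|D^jh(0,x_0)\|=O(\eta B)$ for $j\le k$. Since $L_\xi f=\partial_\theta h(0,\cdot)$, we obtain
\[
\|D^j(L_\xi f)(x_0)\|=O(\eta B)\qquad(j\le k-1).
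\]
Passing to complex $\xi$ and complex directions changes only the constants.

\emph{Step 2: the integral in \eqref{eq:transfer} is small.} Decompose $X_\C$ orthogonally into irreducibles and embed each in its own tensor space. We may then take $\iota$ isometric and $\Pi=\iota^*$. Use the program for $P_*$, and let each $y_i$ be a standard basis vector. Measure a vector or matrix over $R$ by the sum of the norms of its coefficients. This norm is submultiplicative, and $\|N\|\le kr$. Hence $g_\tau^{\pm1}$, $A^\circ_\tau$ and $x_\tau=\Theta(g_\tau,g_1g_\tau^{-1})$ all have norm $r^{O(1)}$ for $0\le\tau\le1$.

Let $E$ be the coefficient of $t_{[k]}$ in the integral. By Step 1, every entry of the flattening of $E$ is at most $r^{O(1)}\eta B$ in absolute value. There are at most $r^k$ entries, so its operator norm is also at most $r^{O(1)}\eta B$.

\emph{Step 3: conclusion.} By Lemmas~\ref{lem:rank} and \ref{lem:transfer}, the form $-\lambda P_*/r+E$ does not have full rank. The smallest singular value of the flattening of $P_*$ is at least $1$, so $|\lambda|\le r\|E\|\le r^{O(1)}\eta B$. This bounds $L_{iI}f$ on the closed unit ball. Every $g\in\U(r)$ equals $e^{i\theta}g'$ with $|\theta|\le\pi$ and $g'\in\SU(r)$. Integrating along the circle and applying the hypothesis to $g'$ proves the theorem.
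\end{proof}

\subsection{Proofs from Section~\ref{sec:computing}}

We use standard representation theory of compact and classical groups \cite{BtD,GW}.

\begin{proof}[Proof of Proposition~\ref{prop:extension}]
Let $W$ be an irreducible summand of the complexification, with highest weight $\sum_i c_i\omega_i$. In Weyl's dimension formula every factor is at least $1$ and is nondecreasing in each $c_i$. Thus $c_i\ne0$ implies that the $i$th fundamental representation has dimension at most $r^C$. The fundamental dimensions are $\binom ri$, or $\binom ri-\binom r{i-2}$ in the symplectic case, except for the spin representations, whose dimensions are exponential in $r$. For large $r$, it follows that $i\le C$, or that $K=\SU(r)$ and $r-i\le C$.

For $i\le C$, the roots $\epsilon_i-\epsilon_j$ with $i<j\le\lfloor r/2\rfloor$ contribute at least
\[
\prod_{h=1}^{\lfloor r/2\rfloor-i}\frac{h+c_i}{h}=\binom{\lfloor r/2\rfloor-i+c_i}{c_i}
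\]
to Weyl's formula. Hence $c_i\le C$ for large $r$. The case $r-i\le C$ is dual.

So $W$ is the highest-weight summand of a tensor product of exterior powers of $\C^r$ and, for $\SU(r)$, of $\C^{r*}$, of total order at most $2C^3$. This summand is stable under $\U(r)$ in the unitary case. In the orthogonal case it is a space of traceless tensors of one Young symmetry type, which is stable under $\Or(r)$ and defined over $\R$. This defines the canonical extension of $W$, and the extension of $W^*$ is dual to that of $W$.

Let $\widehat K$ act on each isotypic component $W\otimes\C^\nu$ through its first factor. This action commutes with complex conjugation and with the commutant of $K$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
For (a), consider a large factor with defining dimension $r\ge d^\varepsilon$. By Proposition~\ref{prop:extension}, $V^n$ has order at most $\kappa=2\lceil1/\varepsilon\rceil^3$, and the size is at most $r^{\lceil C/\varepsilon\rceil}$. Condition \eqref{eq:star} holds for large $d$. Apply Theorem~\ref{thm:unitary} to each large unitary factor, which gives the identity component of $\widehat H$. In the analytic case, also apply Theorem~\ref{thm:orthogonal} to each large orthogonal factor.

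For (b), ``bounded'' will mean bounded in terms of $\varepsilon$ and $b$. Call the factors of rank at most $b$ \emph{small}. They belong to a finite list of groups. Let $\A$ consist of all linear combinations of the Gram entries $\langle x_i,x_j\rangle$ and of the $\widehat H$-invariant multilinear forms in $x_1,\dots,x_j$ for $j\le n_0$. A monomial of degree $j$ is a combination of $2^j$ powers of linear forms, so $\A$ has the stated depth and size. Clearly $\widehat H\le\Sym\A$.

A linear map preserving every $\|x_i\|^2$ acts on each $x_i$ separately, by an orthogonal matrix. If it also preserves every $\langle x_i,x_j\rangle$, these matrices coincide. It remains to prove the following for a bounded $n_0$: if $g\in\Or(d)$ fixes all $\widehat H$-invariant tensors of degree at most $n_0$, then $g\in\widehat H$. Such a $g$ also fixes the complex invariant tensors of these degrees.

\emph{Step 1: reduction to scalars.} The tensors of degree two show that $g$ commutes with the commutant of $\widehat H$, which is also the commutant of $H$. Regard each simple ideal $\mathfrak h_j$ of the Lie algebra of $H$ as a subspace of $\operatorname{End}V=V\otimes V$. A $\widehat K_j$-invariant tensor in $\mathfrak h_j^{\otimes i}$ is then an $\widehat H$-invariant tensor of degree $2i$. One such tensor is $\sum\xi\otimes\xi$, summed over an orthonormal basis of $\mathfrak h_j$. Since $g$ fixes it, conjugation by $g$ preserves $\mathfrak h_j$.

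For bounded $n_0$, this automorphism of $\mathfrak h_j$ is induced by an element of $\widehat K_j$. For a small factor, this holds because the compact group $\operatorname{Ad}K_j$ is the stabilizer of finitely many of its invariant tensors. Every automorphism of a symplectic algebra is inner. Every automorphism of $\mathfrak{so}(r)$, $r>8$, comes from $\Or(r)$. The outer automorphisms of $\mathfrak{su}(r)$ negate the invariant cubic form $i\tr\xi^3$, and so are excluded.

After multiplying $g$ by an element of $\widehat H$, we may therefore assume that $g$ commutes with $H$. It then lies in the center of the commutant. So for each irreducible constituent $W$ of $V_\C$, it acts on the $W$-isotypic component by a scalar $z_W$ of modulus one, and $z_{W^*}=z_W^{-1}$.

\emph{Step 2: the scalars satisfy all short relations.} Let $Z$ be the center of $\prod_j\widehat K_j$, and let $\chi_W$ be its character on $W$. Suppose that $\chi_{W_1}\cdots\chi_{W_a}=1$ with $a$ bounded. We claim that, for a bounded $e$, the space
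\begin{equation}
\bigotimes_{i=1}^aW_i\otimes(W_i\otimes W_i^*)^{\otimes e}
\label{eq:space}
\end{equation}
contains a nonzero invariant. Since $g$ acts on this space by $z_{W_1}\cdots z_{W_a}$, that product must then equal $1$, provided $n_0\ge a(2e+1)$.

Each $W_i$ is an outer tensor product of irreducible representations of the factors. Also, an invariant in \eqref{eq:space} persists when $e$ increases. It thus suffices to prove the claim for a single factor $\widehat K$, with a uniform bound on $e$. We may assume that some $W_i$, say $W_1$, is nontrivial.

Suppose that the factor is large, and put $\mathcal E=\C^r\otimes\C^{r*}$. The product $\bigotimes_iW_i$ lies in a tensor space of order at most $a\kappa$ on which the center acts trivially. For $\U(r)$ this means equal numbers of upper and lower indices, and for $\Or(r)$ and $\USp(r)$ it means even order. In all cases $\bigotimes_iW_i$ and its dual embed in $\mathcal E^{\otimes c}$ for some $c\le a\kappa$. The complex simple Lie algebra $\mathfrak k$ of the factor embeds in $W_1\otimes W_1^*$. Products of two matrices from $\mathfrak k$ span all $r\times r$ matrices. By complete reducibility, $\mathcal E$ therefore embeds in $\mathfrak k\otimes\mathfrak k$, and hence in $(W_1\otimes W_1^*)^{\otimes2}$. So $e=2a\kappa$ works.

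Suppose that the factor is small. The highest weights $(\lambda_1,\dots,\lambda_a)$ lie in the monoid of tuples of dominant weights whose sum is in the root lattice. This monoid is finitely generated. For each nonzero generator some $e$ works. Indeed, $\bigotimes_iW_i\otimes W_i^*$ is a faithful self-dual representation of the adjoint group, so its tensor powers contain every irreducible representation of that group. Moreover, for fixed $e$ the tuples that work are closed under addition. By the Borel--Weil theorem, invariants in \eqref{eq:space} correspond to invariant sections of a line bundle on a fixed product of flag varieties. Adding tuples tensors these bundles, and the product of two nonzero sections is nonzero. The largest $e$ needed for a generator therefore works for all tuples. It is bounded, because there are finitely many small groups and $a$ is bounded.

\emph{Step 3: short relations generate all relations.} Applying Step 2 to pairs $W,W'^*$ shows that $z_W$ depends only on $\chi_W$. On the center of one factor, $\chi_W$ is either a character of a finite group of bounded order, or a character $\zeta\mapsto\zeta^q$ of $\U(1)$ with $|q|\le\kappa$. Under either alternative in (b), the number $\nu$ of distinct characters $\chi_W$ is thus bounded.

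Their lattice of relations in $\mathbb Z^\nu$ is the intersection, over the factors, of the relation lattices of their restrictions. Each of these lattices belongs to a finite list depending only on $\varepsilon$ and $b$. Hence so does the intersection, and it is generated by vectors of bounded length. Replacing $W$ by $W^*$ takes care of negative entries. By Step 2, for a bounded $n_0$ the scalars $z_W$ satisfy every relation satisfied by the $\chi_W$.

The assignment $\chi_W\mapsto z_W$ therefore extends to a homomorphism from the character group of $Z$ to $\U(1)$. By Pontryagin duality, it is evaluation at an element of $Z$. That element acts on $V$ as $g$, so $g\in\widehat H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Theorem~\ref{thm:classification} applies with a single large factor, so we must decide when $H=\widehat H$. The symplectic case is immediate. The image of the scalars of $\U(r)$ is connected and commutes with $H$, whose center is finite. It thus lies in $H$ exactly when it is trivial. The kernel of $\Or(r)$ on $V$ is a normal subgroup not containing $\SO(r)$, and so lies in $\{\pm I\}$. The images of $\Or(r)$ and $\SO(r)$ agree exactly when this kernel contains a matrix of determinant $-1$.
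\end{proof}

\subsection{Proof from Section~\ref{sec:correcting}}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(a) By Lemma~\ref{lem:regular}, there is a regular point $x_0$ with $\lambda=(L_If)(x_0)\ne0$. Mahajan and Vinay \cite{MV} construct a program of size $O(j^3)$ whose value is the determinant of order $j$. Choose $j=\Theta(r^{1/3})$ so that the size is at most $r$. Let $k\le r$ be the length of this program and $P$ its value. Setting all $t_i=t$ in Lemma~\ref{lem:transfer} shows that $P$ is $-r/\lambda$ times the coefficient of $t^k$ in $f(x^+)-f(x^-)$.

We compute the coefficients of $t,\dots,t^k$ at every gate. At the inputs, they are linear combinations of at most $(r^2+1)^\kappa$ products of entries of the program. This takes one layer of products. Now consider a gate $\sigma(\ell)$ for which the coefficients of $\ell$ are known. Substituting the truncation of $\ell$ into the degree-$k$ Taylor polynomial of $\sigma$ at $\ell(x_0)$ gives a polynomial in $t$ of degree at most $k^2$. Evaluate it at $k^2+1$ fixed values of $t$, using one layer of powers of linear combinations. Its coefficients are then recovered by interpolation, which is linear. After merging consecutive linear maps, the circuit has size $(sr^\kappa)^{O(1)}$ and product-depth $\Delta+1$.

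(b) The function $\operatorname{Re}\det$ is continuous, $\SU(r)$-invariant and not $\U(r)$-invariant. Delete from the circuit all products having an identically zero factor. Let $a$ be the product of the squared moduli of all remaining factors, a nonzero real polynomial. Near a point where $a\ne0$, each product can be written as
\[
\prod_j z_j=\exp\Bigl(\sum_j\log|z_j|\Bigr)\Bigl(\cos\sum_j\arg z_j+i\sin\sum_j\arg z_j\Bigr),
\]
with smooth local branches of $\arg$. Squares, reciprocals, $\log$, $\arctan$, $\exp$, $\cos$ and $\sin$ compute its real and imaginary parts in constant depth, with $O(1)$ gates per factor. Hence $\operatorname{Re}\det$ is a piecewise $(O(s),O(\Delta))$-network.
\end{proof}

\end{document}
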